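# Stacking dominates model selection for black-box learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman observed in 1996 that a nonnegative combination of regression fits is more accurate than the single fit chosen by cross-validation, with weights that add up to nearly one. The best available uniform risk comparison assumes least squares on nested subspaces that do not depend on the responses, and a known noise level. It therefore excludes the trees and stepwise regressions of Breiman's experiments. We consider arbitrary regression algorithms under Gaussian noise. If the library satisfies a weak learning condition and the selection rule genuinely switches between fits, then some nonnegative combination has strictly smaller risk at every mean vector. Its weights sum to within any prescribed $\eta>0$ of one. The weak learning condition cannot be dropped, and $\eta=0$ is impossible in general. For scale-equivariant procedures of least squares type, the result extends to an unknown variance. It applies to pruned regression trees, cross-validated subset regression and the Lasso, with no sample splitting.

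## 1 Introduction

A standard way to build a regression estimator is to run several algorithms and keep the one with the best estimated prediction error. Stacking, introduced by Wolpert (1992), combines the fits instead. Breiman (1996) restricted the weights to be nonnegative and tried the method on pruned trees, subset regressions and ridge regressions. The stack consistently beat the fit selected by cross-validation, and its weights summed to about one. He left the explanation open.

A large literature compares combinations with an oracle: see Tsybakov (2003) for aggregation rates, Leung and Barron (2006) and Bellec (2018) for linear estimators, and van der Laan et al. (2007) for general libraries. Peng and Yang (2022) and Cui and Yang (2026) study when the oracle risk of averaging improves on that of selection. These results involve remainder terms or oracle weights, so they do not show that a combination beats a given selection rule at every parameter value.

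Such uniform comparisons are rare. Sclove et al. (1972) improved on preliminary-test estimators by shrinkage. The closest work is Chen, Klusowski and Tan (2023). They prove that a penalized stack strictly dominates AIC or BIC selection when the variance is known and the candidates are projections onto nested subspaces whose dimensions differ by at least three. As they point out, their subspaces must be independent of the responses, so trees and stepwise regression require sample splitting.

It is classical that a discontinuous estimator of a normal mean is inadmissible (Sacks, 1963; Brown, 1971). That fact does not answer Breiman's question. The better estimator it provides can be anywhere in $\mathbb R^n$, whereas a stack of two learners is confined to a two-dimensional cone that moves with the data.

In this paper we show that a dominating stack exists without any linear structure, and we make three contributions. First, we prove strict domination for measurable learners and selection rules, including cross-validation, and show which hypotheses cannot be removed. Second, we show that the risk of a stack can be matched by nonnegative least squares applied to a denoised response. Third, we treat an unknown variance. The main tool is a contact-set inequality for convex functions, which turns weak learning into compactness of Bayes rules.

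Our stack solves a convex program over functions. We give neither a fast algorithm for it nor a rate for its gain. It does not use Breiman's cross-validated weights, and we show that those weights can fail to dominate.

Section 2 sets up the problem and defines the stack. Section 3 states the results for a known variance and Section 4 those for an unknown variance. Section 5 contains the applications. The proofs are in the Appendix.

***Notations.*** We write $|\cdot|$ for the Euclidean norm, $P_A$ for the orthogonal projection onto a subspace $A$, and $\Pi_K$ for the projection onto a closed convex set $K$. The closed ball with center $z$ and radius $r$ is $\mathbb B(z,r)$. The oscillation of a function on a set is its supremum minus its infimum there. The standard Gaussian measure is $\gamma$, and $t_+=\max(t,0)$.

## 2 Framework

### 2.1 Model selection

The design is fixed and we observe $y\sim\mathcal N(f,\sigma^2I_n)$. A *learner* is a Borel map sending $y$ to a vector of fitted values. The seed of a randomized algorithm is regarded as fixed. The library consists of learners
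$$\mu_1,\dots,\mu_M:\mathbb R^n\to V,$$
where $V\neq\{0\}$ is the subspace spanned by all their fits. For example, $V$ is the column space of the design for the Lasso, and $V=\mathbb R^n$ for trees grown to interpolation.

A *selection rule* is a Borel map $\hat k:\mathbb R^n\to\{1,\dots,M\}$, and the selected fit is
$$\delta_0(y)=\mu_{\hat k(y)}(y).$$
The risk of an estimator is $R(\delta)=\mathbb E|\delta(y)-f|^2$. We consider two models:

- **(K)** $\sigma$ is known and $f\in\mathbb R^n$ is arbitrary.
- **(U)** $\sigma>0$ is unknown, $f\in V$, and $\dim V<n$.

We say that $\delta$ *strictly dominates* $\delta_0$ if $R(\delta)<R(\delta_0)$ at every parameter value of the model.

Throughout, $y=x+w$ with $x\in V$ and $w\in V^\perp$. Thus $x$ is the saturated least squares fit. We call $V+w$ a *slice* and equip it with its own Lebesgue volume. If $V=\mathbb R^n$, there is only one slice.

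### 2.2 Stacking

A *stack* is an estimator $\sum_k\theta_k(y)\mu_k(y)$ with Borel weights $\theta_k(y)\ge0$. For $B\in\{2,\infty\}$, let
$$K_B(y)=\Big\{\sum_k\theta_k\mu_k(y):\ \theta\in\mathbb R_+^M,\ \sum_k\theta_k\le B\Big\}.$$
This set is closed and convex and contains $0$.

If $T$ is Borel, then $\Pi_{K_B(y)}T(y)$ is a stack. Indeed, the feasible minimizer of $|T-\sum_k\theta_k\mu_k|^2+\epsilon|\theta|^2$ is continuous in $(T,\mu_1,\dots,\mu_M)$, and it converges to weights representing the projection as $\epsilon\downarrow0$. In particular, every Borel map with values in $K_B(y)$ is a stack whose weights sum to at most $B$.

### 2.3 The constrained stack

In model (K) we rescale so that $\sigma=1$. In model (U) we use only estimators satisfying $\delta(ty)=t\delta(y)$ for $t>0$. Their risk divided by $\sigma^2$ depends only on $f/\sigma$, so we may again take $\sigma=1$.

Let $\mathcal D_B$ be the set of $\delta\in L^2(\gamma;V)$ with $\delta(y)\in K_B(y)$ almost everywhere, subject in model (U) to the homogeneity above. It is closed and convex.

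Enumerate all pairs $(f_i,E_i)$ in which $f_i$ belongs to a countable dense subset of $V$ and $E_i$ belongs to a countable algebra generating the Borel sets of $V^\perp$. In model (U), use only $E_i=V^\perp$. Put
$$\Delta_i(\delta)=\mathbb E_{f_i}\Big[\mathbf 1\{w\in E_i\}\big(|\delta-f_i|^2-|\delta_0-f_i|^2\big)\Big],$$
and define
$$\delta^*=\operatorname{argmin}\big\{\mathbb E_0|\delta|^2:\ \delta\in\mathcal D_B,\ \Delta_i(\delta)\le0\text{ for all }i\big\}.\tag{2.1}$$
This program minimizes the risk at the origin under constraints that forbid doing worse than $\delta_0$ anywhere. For $0<\eta<1$, our estimator is
$$\widehat\delta=(1-\eta)\delta_0+\eta\,\delta^*,\qquad\text{with }B=2.\tag{2.2}$$
Its weights are nonnegative and their sum lies in $[1-\eta,1+\eta]$.

## 3 Dominance properties

We work under the following conditions.

**Assumption 3.1.** There is $C<\infty$ such that $|\mu_k(y)|\le Ce^{C|y|}$ for all $k$ and $y$.

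**Assumption 3.2.** Let $e(y)=\max_k\langle y,\mu_k(y)\rangle$. For almost every $w$ there is $r_0(w)<\infty$ such that $x\mapsto e(x+w)$ has a positive lower bound on each compact subset of $\{x\in V:|x|>r_0(w)\}$.

Assumption 3.1 makes the risks finite. Assumption 3.2 is analogous to the weak learning condition of boosting (Schapire, 1990). Since $2\langle y,\mu\rangle\ge|y|^2-|y-\mu|^2$, it holds if, for large $x$, some learner beats the zero fit in training error by a locally uniform margin. The margin may be arbitrarily small, and the successful learner may vary with $y$.

We must also exclude rules that merely reproduce an admissible estimator. On a given slice, let $F_k$ be the set of points all of whose neighborhoods meet $\{\hat k=k\}$ in positive volume. The sets $F_k$ are closed and cover the slice, and almost every $y$ belongs to $F_{\hat k(y)}$.

**Assumption 3.3.** For a non-null set of $w$, at least one of the following holds on the slice $V+w$.

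- **(a)** For some $k$ and $l$, there is a point of $F_k\cap F_l$ at which $\mu_k$ and $\mu_l$ are continuous and take different values.
- **(b)** Let $W$ be the span of all subspaces $A\subseteq V$ such that $\delta_0(y)=P_Ay$ on a set of positive volume. There is a set of positive volume on which $\delta_0(y)\in W$ and some fit $\mu_l(y)\in W$ has smaller training error than $\delta_0(y)$.
- **(c)** The saturated fit $x$ is always among the fits. Moreover, $\delta_0(y)\in\{P_Ay:A\in\mathcal A\}$ for a finite family $\mathcal A$ of subspaces of $V$, and $\delta_0$ does not agree almost everywhere with a single projection.

Condition (a) asks for one jump caused by the selection and places no structure on the learners. Conditions (b) and (c) are designed for adaptive least squares, where the learners are themselves discontinuous. Our main result is the following.

**Theorem 3.4.** *In model (K), suppose that Assumptions 3.1–3.3 hold. Then, for every $0<\eta<1$ and every $f\in\mathbb R^n$,*
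$$R(\widehat\delta)\le R(\delta_0)-\eta(1-\eta)\,\mathbb E|\delta^*-\delta_0|^2<R(\delta_0).\tag{3.1}$$

Under condition (a), a strictly dominating stack also exists for every loss $\langle\delta-P_Vf,Q(\delta-P_Vf)\rangle$ with $Q$ positive definite on $V$; see Remark B.1. In a full-rank linear model, this includes out-of-sample prediction error for a known nonsingular second-moment matrix of the covariates.

The next result identifies a form to which stacks can be restricted at no cost.

**Theorem 3.5.** *In model (K), suppose that Assumptions 3.1 and 3.2 hold. Let $\delta_0$ be any stack satisfying the growth bound of Assumption 3.1. There is a stack with no larger risk at any $f$ whose weights solve, almost everywhere,*
$$\min_{\theta\in\mathbb R_+^M}\ -\sum_k\theta_k\langle T_w(x),\mu_k(y)\rangle+\frac12\sum_{k,l}\theta_k\theta_l\langle\mu_k(y),\mu_l(y)\rangle .$$
*Here $T_w$ is the posterior mean of $P_Vf$ given $x$ under a possibly improper prior, which may depend on $w$.*

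The following examples mark the limits of Theorem 3.4.

**Proposition 3.6.** *Consider model (K) with $\sigma=1$.*

1. *Assumption 3.2 cannot be dropped. For $n=1$, $\mu_1\equiv0$, $\mu_2\equiv1$ and $\delta_0=\mathbf 1\{y>1/2\}$, the other assumptions hold, but no stack strictly dominates $\delta_0$.*
2. *The weights cannot be required to sum to at most one. For $n=1$, $\mu_1\equiv-1$, $\mu_2\equiv1$ and $\delta_0=\operatorname{sgn}(y)$, all the assumptions hold, but no such stack strictly dominates $\delta_0$.*
3. *Breiman's weights need not dominate. Let $n\ge2$, and choose between the zero fit and the sample mean by leave-one-out cross-validation. All the assumptions hold. However, the stack obtained by nonnegative least squares on the leave-one-out predictions has larger risk than $\delta_0$ at some $f$.*

## 4 Unknown variance

Cross-validation does not use $\sigma$, so it is desirable to improve on it without using $\sigma$ either. We require the following condition.

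**Assumption 4.1.** For all $y$, $t>0$ and $k$, we have $\mu_k(ty)=t\mu_k(y)$, $\hat k(ty)=\hat k(y)$ and $\langle y-\mu_k(y),\mu_k(y)\rangle\ge0$.

The first two requirements say that the procedure does not depend on the unit of the response. The third says that shrinking a fit toward zero cannot lower its training error. It holds for least squares on any data-dependent subspace, for ridge regression and for the Lasso.

**Theorem 4.2.** *In model (U), suppose that Assumptions 3.1–3.3 and 4.1 hold. Then the stack (2.2), which does not depend on $\sigma$, satisfies (3.1) for every $f\in V$ and every $\sigma>0$.*

## 5 Applications

### 5.1 Regression trees

Suppose that each learner averages $y$ over the cells of a partition of the observations, and that one of the fits always equals $y$. The partitions may depend on $y$ in any measurable way. This covers the pruned subtrees of a tree grown to interpolation. For such libraries the answer is exact.

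**Corollary 5.1.** *In model (K), the selected fit is strictly dominated by a stack if and only if it is not almost surely the fit on one fixed partition with at most two cells.*

The selection may be by cost-complexity pruning, cross-validation or any other rule. The same responses may be used to grow, prune and fit the tree.

### 5.2 Subset regression

Let $X$ be an $n\times p$ design whose rows are divided into at least two folds, each of rank $p$. For each $k=0,\dots,p$, one learner searches for $k$ variables and fits them by least squares. The search is arbitrary: it may be forward, backward or exhaustive, for instance. Finitely many ridge regressions with fixed positive penalties may be added. The rule $\hat k$ minimizes the cross-validation error, with the search repeated on each training set.

**Corollary 5.2.** *The stack (2.2) strictly dominates the cross-validated fit in model (K). It does so in model (U) as well if the search and the tie-breaking are scale invariant.*

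### 5.3 The Lasso

Let $X$ have rank at least two, and let $\mu_k$ be the Lasso fit with penalty $\lambda_k$. We allow two kinds of grid. A *fixed grid* consists of distinct positive constants. A *relative grid* has $\lambda_k=t_k\|X^\top y\|_\infty$ with distinct $t_k\in(0,1)$.

**Corollary 5.3.** *Suppose that, on a non-null set of slices, $\delta_0$ does not agree almost everywhere with a single $\mu_k$. Then (2.2) strictly dominates $\delta_0$ in model (K). For a relative grid and a scale-invariant rule, it does so in model (U) as well.*

The only rules excluded are those that, in effect, choose the grid point without looking at $X^\top y$.

### 5.4 Continuous learners

The last application assumes nothing about how the fits are computed.

**Corollary 5.4.** *Let the learners be continuous and satisfy Assumption 3.1. Suppose that $\min_k|y-\mu_k(y)|<|y|$ for every $y$ outside some ball. In model (K), every selected fit that has no continuous version is strictly dominated by (2.2).*

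## 6 Conclusion

Under Gaussian noise and a weak learning condition, selection among black-box learners can be improved at every mean vector by reweighting the same fits. Nonnegative weights with sum arbitrarily close to one suffice, while a sum of at most one does not in general. This settles the existence form of Breiman's question for the adaptive procedures he studied. It remains open to find efficiently computable weights in this generality, to quantify their gain, and to treat an unknown variance when $V=\mathbb R^n$.

## Appendix A. Preliminary results

We first show that a convex function with large oscillation has a large, nearly radial gradient on a set whose volume is bounded below independently of the function. The argument adapts the Alexandrov–Bakelman–Pucci contact-set method; see Caffarelli and Cabré (1995) and Savin (2007).

**Lemma A.1.** *Let $\psi:V\to\mathbb R$ be convex and $C^2$, and let $0<\epsilon<r$. Suppose that the oscillation $O$ of $\psi$ on $\mathbb B(0,r-\epsilon)$ is positive. There is a compact set $\Gamma$ with $\operatorname{vol}\Gamma\ge\operatorname{vol}\mathbb B(0,\epsilon)$ on which*
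$$|\nabla\psi(\xi)|\ge\frac O{2r},\qquad\Big|\xi-r\frac{\nabla\psi(\xi)}{|\nabla\psi(\xi)|}\Big|\le\epsilon .$$

*Proof.* Let $\Gamma$ be the set of points that maximize $\psi$ on $\mathbb B(z,r)$ for some $|z|\le\epsilon$. It is compact. Take such a pair $(\xi,z)$, and let $\xi'$ minimize $\psi$ on $\mathbb B(0,r-\epsilon)\subseteq\mathbb B(z,r)$. By convexity,
$$O\le\psi(\xi)-\psi(\xi')\le\langle\nabla\psi(\xi),\xi-\xi'\rangle\le2r|\nabla\psi(\xi)|.$$
Hence $N=\nabla\psi/|\nabla\psi|$ is $C^1$ near $\Gamma$. First-order optimality gives $\xi-z=rN(\xi)$. Therefore $\Phi(\xi)=\xi-rN(\xi)$ maps $\Gamma$ onto $\mathbb B(0,\epsilon)$.

Let $v\perp N(\xi)$ be a unit vector. Convexity and second-order optimality along the circle $z+r(N(\xi)\cos t+v\sin t)$ give
$$0\le v^\top\nabla^2\psi(\xi)\,v\le|\nabla\psi(\xi)|/r .$$
With $J=I-NN^\top$ and $H=r\nabla^2\psi/|\nabla\psi|$, the derivative of $\Phi$ is $I-JH$. On $\Gamma$ we thus have
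$$\det(I-JH)=\det(I-JHJ)\in[0,1].$$
The area formula yields $\operatorname{vol}\mathbb B(0,\epsilon)\le\int_\Gamma|\det D\Phi|\le\operatorname{vol}\Gamma$. ∎

We treat the two models together. Fix a slice, with $w\ne0$ in model (U). To a positive smooth function $Z$ on a domain $\Omega\subseteq V$, associate the following objects.

| | Model (K) | Model (U) |
|---|---|---|
| $\Omega$ | $V$ | open unit ball of $V$ |
| $\xi$ | $x$ | $x/\lvert y\rvert$ |
| $D(\xi)$ | $Z(\xi)$ | $nZ(\xi)+\langle\xi,\nabla Z(\xi)\rangle$ |
| $T(x)$ | $\nabla Z(\xi)/D(\xi)$ | $\lvert y\rvert\,\nabla Z(\xi)/D(\xi)$ |
| $g(x)$ | $e^{-\lvert x\rvert^2/2}Z(\xi)$ | $\lvert y\rvert^{-n}Z(\xi)$ |

In both models, $x\mapsto\xi$ is an analytic diffeomorphism from $V$ onto $\Omega$. When $D>0$, differentiating $g$ gives
$$T(x)=x+\rho(x)\nabla g(x),\qquad\rho>0,\tag{A.1}$$
with $\rho=1/g$ in model (K) and $\rho=|y|^{n+2}/D(\xi)$ in model (U). We will repeatedly use the inequality
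$$\langle T-\Pi_KT,\ v-\Pi_KT\rangle\le0\qquad\text{for all }v\in K.\tag{A.2}$$

The next lemma is a version, for stacks, of the classical approximation by Bayes rules (Stein, 1955; Farrell, 1968). For equivariant Bayes rules with unknown scale, see Maruyama and Strawderman (2020).

**Lemma A.2.** *Let $\delta_0\in\mathcal D_B$ satisfy the growth bound of Assumption 3.1. Then (2.1) has a unique solution, and $R(\delta^*)\le R(\delta_0)$ at all parameter values.*

*Moreover, $\delta^*$ is the almost everywhere limit of rules $\delta_j=\Pi_{K_B}T_j$. On each slice, $T_j$ is associated with a function $Z_j$ that is the everywhere finite Laplace transform of a probability measure on $V$. The corresponding $D_j$ is the Laplace transform of a positive measure.*

*Proof.* Each $\Delta_i$ is convex, takes values in $(-\infty,\infty]$, and is lower semicontinuous on $L^2(\gamma)$ by Fatou's lemma. The feasible set of (2.1) is therefore closed and convex. It contains $\delta_0$, so it has a unique element of least norm.

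*Risk comparison.* In model (K), the constraints imply that, under each $f_i$, the conditional expectation of $|\delta^*-f_i|^2-|\delta_0-f_i|^2$ given $w$ is nonpositive for almost every $w$. Integrate over the law of $w$ with an arbitrary mean $f'\in V^\perp$. Since both estimators take values in $V$, this gives $R(\delta^*)\le R(\delta_0)$ at $f_i+f'$. In model (U), the constraints give the inequality at each $f_i$ directly. It extends from these dense sets to all parameters, because $R(\delta^*)$ is lower semicontinuous in $f$ and $R(\delta_0)$ is continuous.

*Approximation.* Let $\delta_j$ minimize over $\mathcal D_B$ the convex, lower semicontinuous and coercive functional
$$\mathcal F_j(\delta)=\mathbb E_0|\delta|^2+j\sum_{i\le j}\Delta_i(\delta)_+^2 .$$
We have $\mathcal F_j(\delta_j)\le\mathbb E_0|\delta^*|^2$. Hence every weak limit point of $(\delta_j)$ is feasible and has norm at most that of $\delta^*$, so it equals $\delta^*$. The norm bound makes the convergence strong. A subsequence then converges almost everywhere.

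*Bayes form.* Put $\pi_i=2j\Delta_i(\delta_j)_+$ and $\mathcal L(\delta)=\mathbb E_0|\delta|^2+\sum_{i\le j}\pi_i\Delta_i(\delta)$. Let $\delta\in\mathcal D_B$ have at most linear growth. On the segment from $\delta_j$ to $\delta$, each $\Delta_i$ with $i\le j$ is a finite quadratic. The functionals $\mathcal F_j$ and $\mathcal L$ have the same derivative at $\delta_j$ along this segment. That derivative is nonnegative, so convexity gives $\mathcal L(\delta_j)\le\mathcal L(\delta)$.

Up to an additive constant,
$$\mathcal L(\delta)=\iint|\delta(y)-f|^2e^{\langle f,x\rangle}\,\nu_w(df)\,\gamma(dy),$$
where $\nu_w$ is the sum of a unit mass at $0$ and masses $\pi_i\mathbf 1\{w\in E_i\}e^{-|f_i|^2/2}$ at the points $f_i$, $i\le j$.

In model (K), let $Z_j$ be the Laplace transform of $\nu_w$, normalized so that $Z_j(0)=1$. The unique pointwise minimizer over $K_B(y)$ is $\Pi_{K_B}(\nabla Z_j/Z_j)$.

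In model (U), $\nu_w=\nu$ does not depend on $w$. Let
$$Z_j(\xi)=c\int\!\!\int_0^\infty e^{t\langle f,\xi\rangle}t^{n-1}e^{-t^2/2}\,dt\,\nu(df),$$
with $c$ chosen so that $Z_j(0)=1$. Integration by parts in $t$ shows that $D_j$ is the same integral with $t^{n+1}$ in place of $t^{n-1}$. Write $y=tu$ with $|u|=1$, and integrate over $t$ in $\mathcal L$. The part depending on $\delta(u)$ becomes a positive constant times
$$D_j(\xi)\,\big|\delta(u)-\nabla Z_j(\xi)/D_j(\xi)\big|^2 .$$
The unique homogeneous minimizer is therefore $\Pi_{K_B}T_j$.

In both models this minimizer has at most linear growth, since $|\Pi_{K_B}T_j|\le|T_j|$. It follows that it equals $\delta_j$ almost everywhere. ∎

The projections $\Pi_{K_B}T_j$ can converge while $T_j$ diverges, as the library sees only a few directions at each point. The following lemma rules this out.

**Lemma A.3.** *Suppose that Assumptions 3.1 and 3.2 hold, together with Assumption 4.1 in model (U). Suppose also that one of the following holds:*

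- *$B=2$, and $\delta^*$ equals the selected fit $\delta_0$ almost everywhere;*
- *$B=\infty$, and the model is (K).*

*Then, on almost every slice, $\delta^*=\Pi_{K_B}T$ almost everywhere. Here $T$ is associated with a positive, convex, real-analytic function $Z$ on $\Omega$ such that $Z(0)=1$ and $D>0$. In model (K), $Z$ is the Laplace transform of a probability measure.*

*Proof.* In either case, $\delta^*+\mu_k\in K_B$ almost everywhere for every $k$. Fix a slice on which Assumption 3.2 holds, and on which this inclusion and the convergence of Lemma A.2 hold almost everywhere. Regard all quantities as functions of $\xi$, evaluating them at $y$ in model (K) and at $y/|y|$ in model (U). Put $\psi_j=\log Z_j$, a smooth convex function on $V$.

*Step 1: the oscillations of $\psi_j$ are bounded on each ball $\mathbb B(0,s)\subset\Omega$.* Suppose instead that these oscillations $O_j$ tend to infinity along a subsequence. By Assumption 3.2, we can choose $r$, $\epsilon_0>0$ and $c>0$ with $r-\epsilon_0\ge s$ such that the shell
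$$S=\{\xi:\ r-\epsilon_0\le|\xi|\le r+\epsilon_0\}$$
lies in $\Omega$ and $e\ge c$ on $S$. All the fits are bounded on $S$.

Fix $0<\epsilon\le\epsilon_0$. The set of points of $S$ where
$$|\delta_j-\delta^*|>\epsilon\qquad\text{or}\qquad1+|\delta^*|>\epsilon\,O_j/(2r)$$
has volume tending to zero. The set $\Gamma$ given by Lemma A.1 for $\psi_j$ lies in $S$ and has volume at least $\operatorname{vol}\mathbb B(0,\epsilon)$. For large $j$, it therefore contains a point outside the former set and outside all exceptional null sets.

Let $\epsilon\downarrow0$ and pass to a subsequence. We obtain points $\xi_j\to\xi$, with $|\xi|=r$, at which
$$\frac{\nabla\psi_j}{|\nabla\psi_j|}\to\frac\xi r,\qquad\delta_j-\delta^*\to0,\qquad\frac{1+|\delta^*|}{|\nabla\psi_j|}\to0 .$$
Let $b_j$ be a fit attaining the maximum that defines $e$ at $\xi_j$. We may assume that $b_j\to b$, and then $\langle\xi,b\rangle\ge c$. Inequality (A.2) with $v=\delta^*+b_j$ reads
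$$\langle T_j-\delta_j,\ b_j+\delta^*-\delta_j\rangle\le0\qquad\text{at }\xi_j.\tag{A.3}$$

In model (K), $T_j=\nabla\psi_j$. Divide (A.3) by $|\nabla\psi_j|$ and take the limit. This gives $\langle\xi,b\rangle\le0$, a contradiction.

In model (U), we have $r<1$ and
$$T_j=\frac{\nabla\psi_j}{n+\langle\xi_j,\nabla\psi_j\rangle}\to\frac\xi{r^2}.$$
The values of $\delta^*=\delta_0$ at $\xi_j$ are bounded, so we may assume that they converge to some $a$. Assumption 4.1 gives $\langle\xi,a\rangle\ge|a|^2$. Inequality (A.2) with $v=2\delta_0$ gives, in the limit, $\langle\xi,a\rangle\le r^2|a|^2$. Hence $a=0$. The limit of (A.3) is then $\langle\xi,b\rangle\le0$, again a contradiction.

*Step 2: passage to the limit.* Since $\psi_j(0)=0$, the functions $Z_j$ are locally uniformly bounded above and away from zero on $\Omega$. As Laplace transforms, they extend holomorphically and satisfy $|Z_j(\xi+\mathrm i\zeta)|\le Z_j(\xi)$. By Montel's theorem, a subsequence converges locally uniformly, with its derivatives, to a positive, convex, analytic function $Z$ on $\Omega$.

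The Cauchy–Schwarz inequality gives $D_j(\xi)D_j(-\xi)\ge D_j(0)^2\ge1$. Thus the limit $D$ is positive and $T_j\to T$. Projection onto a fixed closed convex set is continuous, so $\delta^*=\Pi_{K_B}T$ almost everywhere.

In model (K), the $Z_j$ are locally bounded on all of $V$. The underlying probability measures are then tight, with uniformly integrable exponential moments. Hence $Z$ is the Laplace transform of any of their weak limit points. ∎

## Appendix B. Proofs

### B.1 Proof of Theorems 3.4 and 4.2

Expanding the square gives
$$R(\widehat\delta)=(1-\eta)R(\delta_0)+\eta R(\delta^*)-\eta(1-\eta)\,\mathbb E|\delta^*-\delta_0|^2 .$$
The first inequality in (3.1) follows from Lemma A.2. Every law of $y$ has a positive density, so the second holds unless $\delta^*=\delta_0$ almost everywhere.

Suppose that this equality holds. By Lemma A.3 and Assumption 3.3, there is a slice on which $\delta_0=\Pi_{K_2}T$ almost everywhere and one of (a), (b), (c) holds. We derive a contradiction in each case.

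*Case (a).* By (A.2), $\langle T-\mu_k,\mu_l-\mu_k\rangle\le0$ at almost every point with $\hat k=k$. Likewise, $\langle T-\mu_l,\mu_k-\mu_l\rangle\le0$ at almost every point with $\hat k=l$. By continuity, both inequalities hold at the point given in (a). Their sum is $|\mu_k-\mu_l|^2\le0$, a contradiction.

*A step common to (b) and (c).* Let $W$ be as in (b). Taking $v=0$ and $v=2\delta_0$ in (A.2) gives $\langle T-\delta_0,\delta_0\rangle=0$ almost everywhere.

Suppose that $\delta_0=P_Ax$ on a set of positive volume. By (A.1), the analytic function $\langle\nabla g(x),P_Ax\rangle$ vanishes on a set of positive volume, and hence on all of $V$. Thus $t\mapsto g(x-P_Ax+tP_Ax)$ is constant on $(0,1]$, and $g(x)=g(x-P_Ax)$. So $g$ is invariant under translations by $A$. This holds for every such $A$, whence
$$g(x)=g(x-P_Wx),\qquad P_WT(x)=P_Wx\qquad\text{for all }x\in V.\tag{B.1}$$

*Case (b).* At almost every point where $\delta_0$ and $\mu_l$ lie in $W$, (B.1) and (A.2) give
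$$\langle y-\delta_0,\mu_l-\delta_0\rangle=\langle T-\delta_0,\mu_l-\delta_0\rangle\le0 .$$
Hence $|y-\mu_l|\ge|y-\delta_0|$, contrary to (b).

*Case (c).* Put $x'=x-P_Wx$. Since $\mathcal A$ is finite, almost everywhere $\delta_0=P_Ax$ for some $A\subseteq W$. Taking $v=\delta_0+x$ in (A.2) and using (B.1), we obtain
$$0\ge\langle T-\delta_0,x\rangle=|P_Wx-\delta_0|^2+\langle T,x'\rangle\qquad\text{almost everywhere.}\tag{B.2}$$
By continuity, $\langle T,x'\rangle\le0$ everywhere.

As $T$ is a positive multiple of $\nabla Z(\xi)$, we get $\langle\nabla Z(\xi),\xi\rangle\le0$ on $\Omega\cap W^\perp$. On that set, convexity gives both $Z(\xi)\le1$ and $Z(\xi)+Z(-\xi)\ge2$. Hence $Z=1$ there. The first identity in (B.1) now determines $Z$:
$$Z(\xi)=e^{|P_W\xi|^2/2}\ \text{ in model (K)},\qquad Z(\xi)=(1-|P_W\xi|^2)^{-n/2}\ \text{ in model (U)}.$$
In both models $T\in W$, so $\langle T,x'\rangle=0$. Then (B.2) gives $\delta_0=P_Wx$ almost everywhere, contrary to (c). ∎

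**Remark B.1.** For the loss defined by $Q$ in model (K), use the inner product $\langle\cdot,Q\,\cdot\rangle$ in (2.1) and in the projections. Lemma A.2 is unchanged. In Step 1 of Lemma A.3, apply Lemma A.1 to $\psi_j(Q^{1/2}\cdot)$, with $r$ so large that the image of the shell under $Q^{1/2}$ lies in $\{|x|>r_0(w)\}$. At the resulting points $x_j$, the vector $QT_j$ diverges and its direction approaches that of $x_j$. The analogue of (A.3) then gives the same contradiction. Case (a) ends with $\langle\mu_k-\mu_l,Q(\mu_k-\mu_l)\rangle\le0$.

### B.2 Proof of Theorem 3.5

Apply Lemmas A.2 and A.3 with $B=\infty$. On almost every slice, $\delta^*=\Pi_{K_\infty}\nabla\log Z$, where $Z$ is the Laplace transform of a probability measure $\nu$. The map $\nabla\log Z$ is the posterior mean under the prior $e^{|f|^2/2}\nu(df)$. Expanding the squared distance to the cone $K_\infty(y)$ gives the stated program. ∎

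### B.3 Proof of Proposition 3.6

The assertions about the assumptions are immediate, with condition (a) holding at the selection threshold. Parts 1 and 2 use a standard monotone likelihood ratio argument (Karlin and Rubin, 1956).

*Part 1.* Let $\delta\ge0$ have risk at most that of $\delta_0$ everywhere. Comparing the risks at $f=-t<0$ gives
$$2t\int_{y\le1/2}\delta\,e^{t(1/2-y)}\,d\gamma\le(1+2t)\int_{y>1/2}e^{t(1/2-y)}\,d\gamma .$$
Divide by $t$ and let $t\to\infty$. It follows that $\delta=0$ almost everywhere on $\{y\le1/2\}$. The comparison at $f=1$ then forces $\delta=1$ almost everywhere on $\{y>1/2\}$.

*Part 2.* Let $|\delta|\le1$ have risk at most that of $\delta_0$ everywhere. The comparison at $f=t>1$ gives
$$2(t-1)\int_{y>0}(1-\delta)e^{ty}\,d\gamma\le4t\int_{y<0}e^{ty}\,d\gamma .$$
Letting $t\to\infty$ shows that $\delta=1$ almost everywhere on $\{y>0\}$. The other half-line is symmetric.

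*Part 3.* Put $t=\sqrt n\,\bar y$ and $c=n/(n-1)$, and let $s^2$ be the unbiased sample variance. Take $f=\tau\mathbf 1/\sqrt n$, so that $t\sim\mathcal N(\tau,1)$ is independent of $s$.

The leave-one-out predictions of the sample mean are $\bar y-(y_i-\bar y)/(n-1)$. Cross-validation therefore selects the zero fit only if $t^2\le(c^2-1)(n-1)s^2$. This event has exponentially small probability as $\tau\to\infty$, so $R(\delta_0)=1+o(\tau^{-2})$.

The stacking weight of the sample mean is
$$\theta=\frac{(t^2-s^2)_+}{t^2+s^2/(n-1)}.$$
The function $h=(1-\theta)t$ is Lipschitz in $t$, with $|h|\le\min(|t|,cs^2/|t|)$ and $|\partial_th|\le\min(c,cs^2/t^2)$. As $t\to\infty$, we have $th\to cs^2$ and $t^2\partial_th\to-cs^2$.

By Gaussian integration by parts, the risk of the stack is $1+\mathbb Eh^2-2\mathbb E\partial_th$. The event $\{t\le\tau/2\}$ contributes an exponentially small amount to the last two terms. Dominated convergence on its complement shows that the risk equals
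$$1+\frac{c^2\,\mathbb Es^4+2c+o(1)}{\tau^2}.$$
This exceeds $R(\delta_0)$ for large $\tau$. ∎

### B.4 Proofs of the corollaries

In the first three corollaries, every fit satisfies $\langle y-\mu_k,\mu_k\rangle\ge0$. Hence $|\mu_k|\le|y|$, which gives Assumption 3.1, and $e(y)\ge\max_k|\mu_k(y)|^2$.

*Corollary 5.1.* Here $V=\mathbb R^n$ and $e(y)\ge|y|^2$, so Assumption 3.2 holds. If $\delta_0$ is not almost everywhere a single projection, condition (c) holds and Theorem 3.4 applies.

Otherwise $\delta_0=P_Ay$, where $A$ is spanned by the cell indicators of a fixed partition. If $\dim A\ge3$, the positive-part James–Stein estimator
$$\Big(1-\frac{(\dim A-2)\sigma^2}{|\delta_0|^2}\Big)_+\delta_0$$
is a stack with strictly smaller risk everywhere (James and Stein, 1961; Baranchik, 1964). If $\dim A\le2$, then $P_Ay$ is sufficient for $f\in A$ and admissible on that subspace (Stein, 1956). No estimator can then strictly dominate it. ∎

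*Corollary 5.2.* The full model has fit $x$, so Assumption 3.2 holds. Fix $w$ and write $y=X\beta+w$. The cross-validation error of the full model does not depend on $\beta$.

Let $\min_i|\beta_i|\to\infty$. On each training set, the coefficient error of every other learner diverges. For a proper subset, this is because one estimated coefficient is zero. For ridge regression with penalty $\lambda$ and training design $X_0$, the error is $\lambda(X_0^\top X_0+\lambda I)^{-1}\beta$ plus a fixed vector. Each fold has rank $p$, so the cross-validation errors of these learners diverge too. The full model is thus selected on an open subset of every slice, and $W=V$ in condition (b).

At $f=0$, the zero fit has expected cross-validation error $n\sigma^2$, and the full model has a strictly larger one. Hence the full model is rejected with positive probability. Almost surely on that event, $\delta_0\ne x$, so $x$ has smaller training error than $\delta_0$. By Fubini's theorem, (b) holds on a non-null set of slices. Theorems 3.4 and 4.2 apply. ∎

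*Corollary 5.3.* Let $\mathcal C=\{v\in V:\|X^\top v\|_\infty\le1\}$, a compact convex set. The Lasso fit, which minimizes $\frac12|y-X\beta|^2+\lambda_k\|\beta\|_1$, is
$$\mu_k=x-\Pi_{\lambda_k\mathcal C}\,x$$
(Tibshirani and Taylor, 2012). It is continuous for both kinds of grid.

The set $U_k=\{x:\mu_k\ne0\}$ equals $V\setminus\lambda_k\mathcal C$ for a fixed grid and $V\setminus\{0\}$ for a relative grid. Its complement is bounded, which gives Assumption 3.2. It is connected because $\dim V\ge2$. On $U_k$ we have $\|X^\top(x-\mu_k)\|_\infty=\lambda_k$, so $\mu_k$ differs there from every other fit.

Consider a slice on which (a) fails. Then $F_k\cap U_k=U_k\setminus\bigcup_{l\ne k}F_l$ is both open and closed in $U_k$, so it is empty or equal to $U_k$. A point far from the origin belongs to every $U_k$ and to exactly one $F_k$. The second alternative therefore holds for exactly one index, say $k_0$.

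Almost everywhere on $U_{k_0}$ the rule selects $k_0$, and almost everywhere outside $U_{k_0}$ the selected fit is zero. Thus $\delta_0=\mu_{k_0}$ almost everywhere on the slice. By hypothesis, (a) must then hold on a non-null set of slices. Theorems 3.4 and 4.2 apply. ∎

*Corollary 5.4.* The function $e$ is continuous and positive outside a ball. Hence $V=\mathbb R^n$ and Assumption 3.2 holds. If (a) failed, the restrictions of the $\mu_k$ to the closed sets $F_k$ would agree on overlaps. They would then define a continuous function equal to $\delta_0$ almost everywhere. So (a) holds and Theorem 3.4 applies. ∎
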